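# Sparse Random Projection: Exact Mean Absolute Deviation Thresholds for Arbitrary Ternary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the mean absolute deviation (MAD) of $\{0,\pm\mu\}$-valued data projected by a random sign matrix with $k$ nonzero entries per row. For i.i.d. entries, $k=1$ was known to maximize the MAD when the probability $p$ of a zero is at most $0.188$. We remove all distributional assumptions and find the exact threshold in every dimension $n\ge3$. The choice $k=1$ is optimal for all ternary data with mean fraction $\theta$ of nonzero entries if and only if $\theta\ge\theta_n$, where $\theta_n=2/\pi+1/(2n)+O(n^{-2})$ is explicit. For i.i.d. entries we determine the optimal sparsity for all $p$ and $n$; in particular, $0.188$ improves to the sharp value $1-2/\pi\approx0.3634$. We also replace the known $O(k^{-1/2})$ convergence bound by two-sided bounds of order $1/k$ with best possible constants. The optimality of $k=1$ persists under Gaussian noise of any strength.

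## 1 Introduction

Ternary quantization and sparse random projection are inexpensive ways to compress high-dimensional features. When they are combined, the cost of a projection is governed by the number $k$ of nonzero entries in each row of the matrix. Such matrices are traditionally judged by how well they preserve distances (Achlioptas, 2003). A second criterion, motivated by classification, is the dispersion of the projected data, measured by its mean absolute deviation (MAD).

For binary data, Lu et al. (2013) showed that the MAD is largest at $k=1$. Our starting point is the extension to ternary data by Anonymous (n.d.), called the *source paper* below. Its Theorem 1 assumes i.i.d. symmetric entries that vanish with probability $p$. It proves that $k=1$ is optimal for $p\le0.188$, and that the normalized MAD lies within $(1+\sqrt{2/\pi})/\sqrt k$ of its limit. The computations in that paper suggest a threshold near $1/3$ and much faster convergence. Dependent entries, which are typical of real features, are not covered.

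Related results come from the theory of Khinchin inequalities. Havrilla & Tkocz (2021) treat the opposite extremum: for $p\ge1/2$, a single coordinate *minimizes* the first absolute moment among unit weight vectors. Yu (2026) proves that a normalized sum of random signs with weights at most $\beta$ has first absolute moment $\sqrt{2/\pi}+O(\beta^2)$. For binary data this already gives the order $1/k$, with an unspecified constant. Neither result locates the maximizing sparsity.

We make three improvements. Firstly, we find the exact density above which $k=1$ is optimal for every ternary distribution, including the empirical distribution of any dataset. Secondly, we solve the i.i.d. problem completely: the optimum is always $k=1$ or $k=n$, with a single transition in $p$. Thirdly, we obtain convergence bounds with optimal constants, valid even for a fixed data vector. A transfer argument then extends the optimality of $k=1$ to noisy ternary data, for which the source paper has numerical evidence only.

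## 2 Problem Formulation

Consider the projection $\boldsymbol z=\boldsymbol R\boldsymbol x$, where $\boldsymbol R\in\mathbb R^{m\times n}$ is independent of the data $\boldsymbol x$.

**Notation.** We write $\tau=2/\pi$, $c_i=\binom{2i}{i}4^{-i}$ and $t_+=\max(t,0)$. The number of nonzero entries of $\boldsymbol x$ is $\|\boldsymbol x\|_0$. Proofs are given in the appendix.

### 2.1 Sparse random matrices

The matrix model is that of the source paper.

**Definition 1** ($k$-sparse random matrix). The rows of $\boldsymbol R$ are independent copies of a vector $\boldsymbol r$ whose support is a uniformly random $k$-subset of $\{1,\dots,n\}$. On the support, its entries are independent fair signs multiplied by $\sqrt{n/(mk)}$.

### 2.2 Sparse ternary data

The vector $\boldsymbol x$ may have any distribution on $\{0,\pm\mu\}^n$, where $\mu>0$. Its *density* is
$$\theta=\mathbb E\|\boldsymbol x\|_0/n,$$
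which we assume positive. In the *i.i.d. model* of the source paper, the entries are independent, symmetric, and zero with probability $p$, so that $\theta=1-p$.

### 2.3 Mean absolute deviation

As in the source paper, expectations are taken over both the matrix and the data. The symmetry of $\boldsymbol R$ gives $\mathbb E\boldsymbol z=0$, and hence $\mathrm{MAD}(\boldsymbol z)=\mathbb E\|\boldsymbol z-\mathbb E\boldsymbol z\|_1=m\,\mathbb E|\boldsymbol r^\top\boldsymbol x|$.

Let $w(j)$ be the mean absolute value of a sum of $j$ independent fair signs. By de Moivre's formula (see Diaconis & Zabell, 1991),
$$w(2i)=2ic_i,\qquad w(2i+1)=w(2i+2)=(2i+1)c_i\qquad(i\ge0).\tag{1}$$
Let $H_k$ count the nonzero entries of $\boldsymbol x$ in a uniformly random $k$-subset, so that $\mathbb EH_k=k\theta$. Then
$$\mathbb E|\boldsymbol r^\top\boldsymbol x|=\mu\sqrt{n/m}\;g_k,\qquad g_k=\frac{M_k}{\sqrt k},\qquad M_k=\mathbb E\,w(H_k).\tag{2}$$
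The task is therefore to compare $g_k$ with $g_1=\theta$.

Let $\bar w$ interpolate $w$ linearly at the nodes $0,1,3,5,\dots$. Explicitly, $\bar w(t)=t$ on $[0,1]$ and
$$\bar w(t)=\tfrac12c_i\,(t+2i+1)\quad\text{on }[2i-1,2i+1],\quad i\ge1.\tag{3}$$
This function is concave and dominates $w$ at the integers. The ratio $\bar w(t)/t$ decreases strictly from $1$ to $0$ on $[1,\infty)$. We define $\theta_n$ as the unique positive solution of
$$\bar w(n\theta_n)=\sqrt n\,\theta_n.\tag{4}$$
Thus $\theta_n=(2i+1)c_i/(2\sqrt n-nc_i)$, where $i$ indexes the interval in (3) containing $n\theta_n$.

## 3 Theoretical Results

### 3.1 Arbitrary sparse ternary data

**Theorem 1.** Let $n\ge3$, and let $\boldsymbol x\in\{0,\pm\mu\}^n$ have any distribution of density $\theta$.

(P1) If $\theta\ge\theta_n$, then $g_k<g_1$ for $1<k<n$, and $g_n\le g_1$. For each $\theta<\theta_n$, some distribution of density $\theta$ has $g_n>g_1$. Moreover,
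$$\frac2\pi+\frac1{2n+3}<\theta_n<\frac2\pi+\frac1{2n}.\tag{5}$$

(P2) Suppose that the entries of $\boldsymbol x$ are independent, not necessarily identically distributed. This includes every fixed vector. For $1\le k\le n$,
$$1-\frac1{4k\theta}\ \le\ \frac{g_k}{\sqrt{2\theta/\pi}}\ \le\ \sqrt{1+\frac{\pi-2}{2k\theta}}.\tag{6}$$
Neither $1/4$ nor $(\pi-2)/2$ can be replaced by a smaller universal constant.

**Regarding P1:** The hypothesis can be checked by counting the nonzero entries of a dataset. If they make up at least $2/\pi+1/(2n)$ of all entries, then one nonzero entry per row is optimal. Individual vectors may be arbitrarily sparse, and their coordinates may be arbitrarily dependent.

The difficulty in the proof is that $w(j)$ oscillates around $\sqrt{\tau j}$ with the parity of $j$. Jensen's inequality applied to $\bar w$ therefore needs the stronger hypothesis $\theta\ge\theta_k$. We show that the coordinates left out of a row cancel enough of this oscillation whenever $k<n$.

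**Regarding P2:** The relative error is at most $\eta$ as soon as
$$k\ge\frac{\pi-2}{4\theta\eta}.\tag{7}$$
The corresponding condition in the source paper is $k\ge(\sqrt\pi+\sqrt2)^2/(2\theta\eta^2)$.

For a fixed vector, $\sqrt{2\theta/\pi}$ is exactly the normalized MAD under a matrix with i.i.d. $\mathcal N(0,1/m)$ entries. Conditioning on $\boldsymbol x$ thus extends the comparison to dependent data. If $\|\boldsymbol x\|_0\ge\delta n$ almost surely, the MAD of the $k$-sparse projection differs from that of the Gaussian projection by a relative error of at most $(\pi-2)/(4k\delta)$.

The threshold also applies to clipped or more finely quantized features.

**Property 1.** Let $n\ge3$, and let $\boldsymbol x$ have any distribution on $[-\mu,\mu]^n$ with $\mathbb E\|\boldsymbol x\|_1\ge\theta_nn\mu$. Then $k=1$ maximizes $\mathbb E|\boldsymbol r^\top\boldsymbol x|$.

### 3.2 Sparse ternary data with i.i.d. entries

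In the i.i.d. model, $g_k$ does not depend on $n$, and the maximizer can be found at every density.

**Theorem 2.** In the i.i.d. model, for each $n\ge2$ there is a unique $p_n\in(0,1)$ at which $g_n=g_1$.

(P3) The sequence $p_n$ decreases strictly from $p_2=\sqrt2-1$ to the limit $1-2/\pi$. The set of maximizers of $g_k$ over $1\le k\le n$ is $\{1\}$ if $p<p_n$, is $\{1,n\}$ if $p=p_n$, and is $\{n\}$ if $p>p_n$.

(P4) For fixed $0<p<1$, as $k\to\infty$,
$$g_k=\sqrt{\frac{2(1-p)}{\pi}}\left(1-\frac{p}{8(1-p)k}+O(k^{-2})\right).\tag{8}$$

**Regarding P3 and P4:** The choice $k=1$ is optimal in every dimension exactly when $p\le1-2/\pi$. This nearly doubles the previously proved range $p\le0.188$, and it exceeds the numerical estimate $1/3$. Comparison with (5) shows that arbitrary dependence raises this density threshold by less than $1/(2n)$. By P4, the order $1/k$ in (6) is attained for every $0<p<1$.

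### 3.3 Sparse ternary data with Gaussian noise

**Theorem 3.** Let $\boldsymbol x$ have any ternary distribution, and let $\boldsymbol e\sim\mathcal N(0,\sigma^2\boldsymbol I_n)$ be independent of $(\boldsymbol r,\boldsymbol x)$. Then $k=1$ maximizes $\mathbb E|\boldsymbol r^\top(\boldsymbol x+\boldsymbol e)|$ for every $\sigma>0$ if and only if it maximizes $\mathbb E|\boldsymbol r^\top\boldsymbol x|$.

Consequently, the thresholds in P1 and P3 are also the exact thresholds for optimality at all noise levels simultaneously. The range $p<1/2$ reported numerically in the source paper cannot hold for all small noise levels: if $p>\sqrt2-1$, then $k=2$ beats $k=1$ for sufficiently small $\sigma$.

## 4 Numerical Examples

The values below are evaluations of our formulas. Equation (4) gives the distribution-free thresholds.

| $n$ | 3 | 4 | 5 | 10 | $\infty$ |
|---|---|---|---|---|---|
| $\theta_n$ | 0.7637 | 0.7500 | 0.7219 | 0.6837 | 0.6366 |

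The next table lists the sparsity that guarantees a relative error of $10\%$ in the three examples of the source paper.

| $p$ | 0.9 | 0.5 | 0.1 |
|---|---|---|---|
| Source paper | 5078 | 1016 | 565 |
| Condition (7) | 29 | 6 | 4 |

## 5 Conclusion

One nonzero entry per row maximizes the MAD for all ternary data of density at least $\theta_n$, and this threshold cannot be lowered in any dimension $n\ge3$. For i.i.d. data, the optimal sparsity is now known for all parameters, and $O(1/(\theta\eta))$ entries per row match the Gaussian MAD to relative error $\eta$. These results concern dispersion. We make no new claim about its empirical connection with classification accuracy.

## References

- D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *J. Comput. System Sci.* 66, 2003.
- Anonymous. The sparse matrix-based random projection: A mean absolute deviation analysis for sparse ternary data. Manuscript, n.d.
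- P. Diaconis and S. Zabell. Closed form summation for classical distributions: Variations on a theme of de Moivre. *Statist. Sci.* 6, 1991.
- U. Haagerup. The best constants in the Khintchine inequality. *Studia Math.* 70, 1981.
- A. Havrilla and T. Tkocz. Sharp Khinchin-type inequalities for symmetric discrete uniform random variables. *Israel J. Math.* 246, 2021. arXiv:1912.13345.
- W. Lu, W. Li, K. Kpalma and J. Ronsin. Sparse matrix-based random projection for classification. arXiv:1312.3522, 2013.
- F. Nazarov and A. Podkorytov. Ball, Haagerup, and distribution functions. In *Complex Analysis, Operators, and Related Topics*, 2000.
- V. Vatutin and V. Mikhailov. Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. *Theory Probab. Appl.* 27, 1982.
- L. Yu. A sharp small-coefficient variant of Khintchine's inequality and the sharp $\pi/2$ theorem. arXiv:2608.29703, 2026.

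# A Proofs for Theorems 1–3 and Property 1 in Section 3

## A.1 Preliminary estimates

We begin with classical bounds of Wallis type, proved here in the form needed.

**Lemma 1.** With $j=2i+1$,
$$\frac{\tau}{c_i^2}>j-\frac12+\frac1{8j}\quad(i\ge0),\qquad\frac{\tau}{c_i^2}<j-\frac12+\frac1{8(j-1)}\quad(i\ge1).\tag{9}$$

*Proof.* Let $f(j)$ be either right-hand side. Wallis' formula gives $c_i^2f(2i+1)\to\tau$, and $c_{i+1}=c_i\,j/(j+1)$. The difference $j^2f(j+2)-(j+1)^2f(j)$ equals $\frac18(\frac4{j+2}-\frac1j)>0$ in the first case and $\frac18(\frac1{j+1}-\frac4{j-1})<0$ in the second. So $c_i^2f(2i+1)$ increases to $\tau$ in the first case and decreases to $\tau$ in the second. $\square$

For $i\ge1$ we have $(2i+\frac14)^2/(2i)=2i+\frac12+\frac1{32i}$, so (9) implies
$$(2i+\tfrac14)c_i\le\sqrt{2i\tau}.\tag{10}$$
It also implies $w(2i)^2<\tau(2i-\frac12+\frac1{8i+2})<1+\tau(2i-2)$ for $i\ge2$. Together with (1), this gives
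$$w(s)^2\le1+\tau(s-1)\quad(s\ge0),\qquad w(s)^2\le1+\tau(s-2)\quad(s\ge2\text{ even}).\tag{11}$$

Now fix $k$. For $N\ge k$ and $0\le s\le N$, put
$$F_N(s)=\binom Nk^{-1}\sum_h\binom sh\binom{N-s}{k-h}w(h).$$
If $N\le n$, a uniform $k$-subset can be drawn from inside a uniform $N$-subset. Thus $M_k=\mathbb EF_N(H_N)$. For any affine function $L$ and any data distribution,
$$F_N\le L\text{ on }\{0,\dots,N\}\quad\Longrightarrow\quad M_k\le L(N\theta).\tag{12}$$

The next lemma shows that sampling half of the coordinates removes the excess caused by parity.

**Lemma 2.** Let $k\ge6$ and $0\le s\le2k$. If $s\le2k-3$, or if $s\equiv0,1\pmod4$, then $F_{2k}(s)\le\sqrt{\tau s/2}$.

*Proof.* We use the standard pairing construction. Mark $s$ of $2k$ positions, match all positions uniformly at random, and select one member of each pair by a fair coin. The selected set is a uniform $k$-subset.

Let $D\equiv s\pmod2$ count the pairs with exactly one marked member. Then $F_{2k}(s)=\mathbb ET_D$, where
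$$T_d=\mathbb E\,w\Big(\tfrac{s-d}2+\mathrm{Bin}(d,\tfrac12)\Big).$$
The sequence $v(h)=(w(h)+w(h+1))/2$ is concave, since its increments are $c_{\lceil h/2\rceil}/2$. For $d\ge1$ we have $T_d=\mathbb Ev(\frac{s-d}2+\mathrm{Bin}(d-1,\frac12))$. Replacing $d$ by $d+2$ adds an independent centered variable to the argument. Hence $T_{d+2}\le T_d$ for $1\le d\le s-2$.

The case $s=0$ is trivial. We treat the others by residue modulo 4.

**Case 1:** $s=4i$ with $i\ge1$. Here $T_0=2ic_i$ and $T_2=(2i+\frac14)c_i$, so (10) applies.

**Case 2:** $s=4i+1$. Here $F_{2k}(s)\le T_1=(2i+\frac12)c_i\le\sqrt{\tau(2i+\frac12)}$ by (9).

**Case 3:** $s=2j$ with $j=2i+1\le k-2$. Here $T_0=jc_i$ and $T_2=(j-\frac14)c_i$. Also
$$\alpha_j:=\Pr(D=0)=\binom kj\Big/\binom{2k}{2j}.$$
As a sequence indexed by all integers $0\le j\le k$, this is symmetric under $j\mapsto k-j$. It is log-convex, since $\alpha_{j+1}/\alpha_j=(2j+1)/(2k-2j-1)$. Using $k\ge6$, we get $\alpha_1=1/(2k-1)\le1/8$ and, for $2\le j\le k-2$,
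$$\alpha_j\le\alpha_2=\frac3{(2k-1)(2k-3)}\le\frac1{8(k-2)}.$$
So $\alpha_j\le1/(8j)$ throughout this case, and (9) gives
$$F_{2k}(s)^2\le c_i^2\Big(j-\frac{1-\alpha_j}4\Big)^2\le c_i^2\Big(j^2-\frac j2+\frac18\Big)\le\tau j.$$

**Case 4:** $s=2j+1$ with $j=2i+1\le k-2$. Here $T_1=jc_i$ and $T_3=(j-\frac1{8(j+1)})c_i$. Also
$$\Pr(D=1)=2k\binom{k-1}j\Big/\binom{2k}{2j+1}=(2j+1)\alpha_j.$$
This sequence is symmetric under $j\mapsto k-1-j$, and its successive ratios $(2j+3)/(2k-2j-1)$ increase. On $1\le j\le k-2$ it is therefore at most $3/(2k-1)\le1/3$. Hence
$$F_{2k}(s)^2\le c_i^2\Big(j-\frac1{12(j+1)}\Big)^2\le c_i^2\Big(j^2-\frac18+\frac1{16j}\Big)\le\tau\Big(j+\frac12\Big).$$
The middle inequality is checked directly at $j=1$, and follows from $\frac j{6(j+1)}\ge\frac18$ for $j\ge3$. The last one is (9). $\square$

## A.2 Proof of Theorem 1

*Proof.* We establish (5), then the rest of P1, and finally P2.

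**Proof of (5):** For a given $t>1$, choose $i\ge1$ with $t\in[2i-1,2i+1]$, and put $j=2i+1$.

First take $t=\tau n+\frac12$ and $d=j-t\in[0,2]$. We have
$$4t^2(j-\tfrac12)-(t+j)^2(t-\tfrac12)=td(2-d)+d^2/2\ge0.$$
By (3) and (9), $\bar w(t)^2<\tau t^2/(t-\frac12)=t^2/n$. Thus $n\theta_n<t$.

Next take $t=n(\tau+\frac1{2n+3})$ and $\gamma=\frac12-\frac1{16i}$. The arithmetic–geometric mean (AM–GM) inequality and (9) give
$$\bar w(t)^2\ge c_i^2(t+\gamma)(j-\gamma)>\tau(t+\gamma).$$
Since $n<t/\tau\le\pi(2i+1)/2$, we have $2n+3\le11i$; for $i=1$ this uses $n\le4$. Moreover $t<\tau(n+\pi/4)$, so
$$\frac{t^2}n-\tau t=\frac t{2n+3}<\tau\Big(\frac12-\frac{3/2-\pi/4}{11i}\Big)<\tau\gamma.$$
Thus $\bar w(t)^2>t^2/n$, and $n\theta_n>t$.

**Proof of P1 (sharpness):** The number $n\theta_n$ does not exceed the largest odd integer that is at most $n$. This follows from (5) when $n\ne4$, and $4\theta_4=3$. Given $\theta<\theta_n$, we can therefore let $\|\boldsymbol x\|_0$ have mean $n\theta$ and be supported on two consecutive nodes of $\bar w$ in $[0,n]$. Then $M_n=\bar w(n\theta)>\sqrt n\,\theta$.

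**Proof of P1 (optimality):** Assume $\theta\ge\theta_n$. Jensen's inequality gives $M_n\le\bar w(n\theta)\le\sqrt n\,\theta$. For $1<k<n$ we prove $M_k<\sqrt k\,\theta$, using only $\theta>\tau+1/(2n+3)$.

**Case 1:** $k\in\{2,3\}$. Write $s=\|\boldsymbol x\|_0$. Since $w(h)=h-\binom h2$ for $h\le2$,
$$M_2=2\theta-\frac{\mathbb E\,s(s-1)}{n(n-1)}\le\theta\Big(2-\frac{n\theta-1}{n-1}\Big).$$
This is less than $\sqrt2\,\theta$, because $\theta>\tau+\frac1{3n}>2-\sqrt2+\frac{\sqrt2-1}n$ for $n\ge3$.

For $k=3$ we have $n\ge4$. Use $w(h)=\frac h2+\frac12\mathbf 1_{\{h=1\}}$ for $h\le3$, and $s(n-1-s)\le(n-1)^2/4$:
$$M_3=\frac32\theta+\frac32\,\mathbb E\frac{s(n-s)(n-s-1)}{n(n-1)(n-2)}\le\frac32\theta+\frac38(1-\theta)\frac{n-1}{n-2}.$$
For $n\ge4$ we have $\theta>\frac58+\frac{15}{64n-88}=\frac{5(n-1)}{8n-11}$. Equivalently, $(1-\theta)\frac{n-1}{n-2}<\frac35\theta$. Hence $M_3<1.725\,\theta<\sqrt3\,\theta$.

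**Case 2:** $4\le k<n<2k$. Now $\theta>\tau+1/(4k+1)$. We apply (12) with $N=k+1$. Exactly one position is omitted, so (1) gives
$$F_N(s)=w(s)\quad(s\text{ even}),\qquad F_N(s)=\tfrac kN\,w(s)\quad(s\text{ odd}).$$

For $k=4$, the values of $30F_5(s)$ are $0,24,30,36,45,45$, and each is at most $17+7s$. Thus $M_4\le(17+35\theta)/30<2\theta$, since $\theta>\tau+\frac1{17}>\frac{17}{25}$.

For $k\ge5$, define $t>0$ and $L$ by
$$t^2=1+\tau(N\theta-2),\qquad L(s)=\frac{t^2+1+\tau(s-2)}{2t}.$$
Since $N\ge6$,
$$t^2/\tau>N\tau-0.43\ge\tfrac6{11}N\ge N^2/(2N-1).$$
In particular, $L(0)\ge0$ and $1-\tau/t^2\ge(k/N)^2$. For even $s\ge2$, AM–GM and (11) give $L(s)\ge w(s)$. For odd $s$ they give
$$L(s)=\frac{(t^2-\tau)+(1+\tau(s-1))}{2t}\ge\sqrt{1-\tau/t^2}\;w(s)\ge F_N(s).$$
Therefore $M_k\le L(N\theta)=t$. Finally,
$$k\theta^2-t^2=(k\theta-\tau)(\theta-\tau)-(1-\tau)^2>0,$$
because
$$(k\theta-\tau)(\theta-\tau)>\frac{(k-1)\tau+5/21}{4k+1}\ge\frac{4\tau+5/21}{21}>0.1325>(1-\tau)^2.$$

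**Case 3:** $k\ge4$ and $n\ge2k$. We apply (12) with $N=2k$. The cases $k=4,5$ are settled by the exact values in Appendix B.1.

For $k\ge6$, put $y=s/(2k)$ and $\ell(y)=\tau+\beta(y-\tau)$. We take $\beta=0.525$ for $k=7$, $\beta=0.51$ for $k=9$, and $\beta=1/2$ otherwise. It suffices to show
$$F_{2k}(s)/\sqrt k\le\ell(y)\qquad(0\le s\le2k),\tag{13}$$
since then $g_k\le\ell(\theta)<\theta$.

For the values of $s$ covered by Lemma 2, the left side is at most $\sqrt{\tau y}$. We have
$$\ell(y)-\sqrt{\tau y}=(\sqrt y-\sqrt\tau)\big(\beta\sqrt y-(1-\beta)\sqrt\tau\big),$$
which is nonnegative unless $\tau(1-\beta)^2/\beta^2<y<\tau$. The only pairs in this range are $(k,s)=(7,8)$ and $(9,11)$. They are checked in Appendix B.2.

For odd $k$, the only value not covered by Lemma 2 is $s=2k$, where $F_{2k}(s)=w(k)$. By (1), $w(k+2)/w(k)=(k+2)/(k+1)$, so $w(k)/\sqrt k$ decreases along odd $k$. At $k=7,9,11$ it is below $0.8268$, $0.8204$, $0.8163$, while $\ell(1)$ exceeds $0.8273$, $0.8219$, $0.8183$, respectively. This proves (13) for odd $k$.

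For even $k$, the uncovered values are $s=2k-d$ with $d\in\{1,2\}$. Directly from (1),
$$F_{2k}(2k-1)=w(k),\qquad F_{2k}(2k-2)=w(k)\Big(1-\frac1{4k-2}\Big).$$
By (10), $w(k)/\sqrt k\le\sqrt\tau\,\frac{4k}{4k+1}$. In both cases it follows that $F_{2k}(s)/\sqrt k\le\sqrt\tau\,(1-\frac d{4k+1})$. As $\ell(y)=\frac{1+\tau}2-\frac d{4k}$ and $k\ge6$,
$$\ell(y)-\frac{F_{2k}(s)}{\sqrt k}\ge\frac{(1-\sqrt\tau)^2}2-\frac1{12}\Big(1-\frac{24}{25}\sqrt\tau\Big)>0.0204-0.0196>0.$$
This completes P1.

**Proof of P2:** Put $\lambda=k\theta$. By (11), $M_k^2\le\mathbb Ew(H_k)^2\le1+\tau(\lambda-1)$, which is the upper bound in (6).

For the lower bound, we first factor the generating function of $H_k$. In the hypergeometric case, such a factorization is due to Vatutin & Mikhailov (1982). Let $\vartheta_i=\Pr(x_i\ne0)$. Then
$$\mathbb E(1-t)^{H_k}=t^kQ(1/t),\qquad Q(u)=\binom nk^{-1}\sum_{|I|=k}\prod_{i\in I}(u-\vartheta_i).$$
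The monic polynomial $Q$ is a multiple of the $(n-k)$-th derivative of $\prod_{i\le n}(u-\vartheta_i)$. By Rolle's theorem, its roots $a_1,\dots,a_k$ lie in $[0,1]$. Thus $\mathbb E(1-t)^{H_k}=\prod_i(1-a_it)$ and $\sum_ia_i=\lambda$.

For integers $h$, we have $|h|=\frac1\pi\int_0^\pi\frac{1-\cos h\phi}{1-\cos\phi}\,d\phi$. Taking expectations and substituting $t=1-\cos\phi$ gives
$$M_k=\int_0^2\Big(1-\prod_i(1-a_it)\Big)\nu(dt),\qquad\nu(dt)=\frac{dt}{\pi t\sqrt{t(2-t)}}.$$
The measure $\nu$ on $(0,2)$ has tails $\nu((t,\infty))=\frac1\pi\sqrt{(2/t-1)_+}$. As in Haagerup (1981), the weighted AM–GM inequality yields
$$M_k\ge\sum_{a_i>0}\frac{a_i}\lambda J(a_i),\qquad J(a)=\int_0^2\big(1-|1-at|^{\lambda/a}\big)\nu(dt).\tag{14}$$

We estimate $J(a)$, for $0<a\le1$, through a distribution function, in the spirit of Nazarov & Podkorytov (2000). By Fubini's theorem,
$$J(a)=\frac{2\lambda}\pi\int_0^\infty e^{-2\lambda u}K(u)\,du,\qquad K(u)=\pi\,\nu\{t:|1-at|<e^{-2au}\}.$$
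With $b=1-a$, the tail formula gives
$$K(u)=\sqrt{(a\coth(au)-b)_+}-\sqrt{(a\tanh(au)-b)_+}.$$

We claim that $K(u)\ge u^{-1/2}-u^{1/2}$. This is trivial for $u\ge1$. For $u<1$, the bounds $a\coth(au)\ge1/u$ and $a\tanh(au)\le u$ give
$$K(u)\ge\sqrt{1/u-b}-\sqrt{(u-b)_+}.$$
For $0\le b\le u$, the right side increases with $b$, and it equals $u^{-1/2}-u^{1/2}$ at $b=0$. For $b>u$, it is at least $\sqrt{(1-u)/u}\ge(1-u)/\sqrt u$. The claim follows, and so
$$J(a)\ge\frac{2\lambda}\pi\int_0^\infty e^{-2\lambda u}\big(u^{-1/2}-u^{1/2}\big)du=\sqrt{\tau\lambda}\Big(1-\frac1{4\lambda}\Big).$$
With (14), this proves the lower bound.

For sharpness take $\theta=1$, so that $g_k=w(k)/\sqrt k$. The upper bound is an equality at $k=1$. Along even $k$, (9) gives $g_k/\sqrt\tau=1-\frac1{4k}+O(k^{-2})$. $\square$

## A.3 Proof of Property 1

*Proof.* Independently of $\boldsymbol r$, set $\tilde x_i=\mu\,\mathrm{sign}(x_i)$ with conditional probability $|x_i|/\mu$, and $\tilde x_i=0$ otherwise. Then $\tilde{\boldsymbol x}$ is ternary, has density at least $\theta_n$, and satisfies $\mathbb E[\tilde{\boldsymbol x}\mid\boldsymbol x]=\boldsymbol x$. Jensen's inequality gives $\mathbb E|\boldsymbol r^\top\boldsymbol x|\le\mathbb E|\boldsymbol r^\top\tilde{\boldsymbol x}|$ for every $k$, with equality for $k=1$. Apply P1 to $\tilde{\boldsymbol x}$. $\square$

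## A.4 Proof of Theorem 2

*Proof.* Both properties follow from a recurrence in $k$. Extend the entries to an infinite i.i.d. sequence. Let $S_k=\mu^{-1}\sum_{i\le k}x_i$, $u_k=\Pr(S_k=0)$ and $\rho=1-2p$, so that $M_k=\mathbb E|S_k|$. Conditioning on the last step gives
$$M_{k+1}-M_k=\theta u_k,\qquad u_k=pu_{k-1}+\theta\Pr(S_{k-1}=1).$$
Exchangeability and symmetry give
$$M_k=k\theta\,\mathbb E\,\mathrm{sign}(1+S_{k-1})=k\theta\big(u_{k-1}+\Pr(S_{k-1}=1)\big).$$
Eliminating the probabilities, we obtain
$$M_{k+1}-M_k+\rho(M_k-M_{k-1})=\theta M_k/k.$$

Put $v_k=k(1-M_{k-1}/M_k)-\frac12$ and $b_k=\rho v_k$. Then $v_1=\frac12$, and $|v_k|\le\frac12$ because $0\le k\theta u_{k-1}\le M_k$. The recurrence becomes $M_{k+1}/M_k=(k+\frac12-b_k)/k$. Hence
$$v_{k+1}=\frac{\frac14-(k+\frac12)b_k}{k+\frac12-b_k}=-\rho v_k+\frac{\frac14-b_k^2}{k+\frac12-b_k},\tag{15}$$
$$\frac{g_{k+1}^2}{g_k^2}=1+\frac{\frac14-(2k+1)b_k+b_k^2}{k(k+1)}.\tag{16}$$

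**Proof of P3:** We first show that
$$g_2<g_3<g_4<\cdots<\sqrt{\tau\theta}\qquad\text{if }p\ge1-\tau.\tag{17}$$
If $\rho\le0$, induction in (15) gives $v_k>0$ and $b_k\le0$ for all $k$.

Otherwise $0<\rho\le2\tau-1<0.3$. Suppose that $0\le(2k+1)b_k\le\frac12$, which holds at $k=1$. Then (15) gives $0\le v_{k+1}\le1/(4k+2)$, so
$$0\le(2k+3)b_{k+1}\le\rho\,\frac{2k+3}{4k+2}\le\frac56\rho<\frac14.$$
In both cases $(2k+1)b_k<\frac14$ for $k\ge2$, and (16) exceeds $1$. Since $g_k\to\sqrt{\tau\theta}$ by P2, this proves (17).

Next, (1) gives $w(h+1)/(h+1)=c_{\lceil h/2\rceil}$. Therefore
$$g_k/g_1=\sqrt k\;\mathbb E\,c_{\lceil B/2\rceil},\qquad B\sim\mathrm{Bin}(k-1,1-p).$$
For $k\ge2$, this is continuous and strictly increasing in $p$, from $w(k)/\sqrt k<1$ to $\sqrt k>1$. So $p_k$ exists and is unique, and $g_k-g_1$ has the sign of $p-p_k$. From $g_2/g_1=(1+p)/\sqrt2$ we get $p_2=\sqrt2-1$.

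At $p=1-\tau$, (17) gives $g_k<\tau=g_1$, so $p_k>1-\tau$. At $p=p_k$, it gives $g_{k+1}>g_k=g_1$, so $p_{k+1}<p_k$. For fixed $p>1-\tau$, we have $g_k\to\sqrt{\tau\theta}>g_1$. Hence $p_k\to1-\tau$.

If $p<p_n$, then $p<p_k$ for all $2\le k\le n$, and $k=1$ is the unique maximizer. If $p\ge p_n$, then (17) applies, and only $k=1$ and $k=n$ remain to be compared. This proves P3.

**Proof of P4:** Now $|\rho|<1$. By (15), $|v_{k+1}|\le|\rho||v_k|+1/(4k)$, so $v_k=O(1/k)$. Substituting this back gives $(k+1)v_{k+1}=-\rho\,kv_k+\frac14+O(1/k)$. Using $|\rho|<1$ again,
$$kv_k=\frac1{4(1+\rho)}+O(1/k)=\frac1{8\theta}+O(1/k).$$
Since $\theta-\rho=p$, (16) yields $\log(g_{k+1}/g_k)=p/(8\theta k^2)+O(k^{-3})$. Summing from $k$ to infinity proves (8). $\square$

## A.5 Proof of Theorem 3

*Proof.* Necessity follows by letting $\sigma\to0$.

For sufficiency, let $Y_k=|\boldsymbol r^\top\boldsymbol x|/(\mu\sqrt{n/m})$ at sparsity $k$. Then $\mathbb EY_k=g_k$, $\mathbb EY_k^2=\theta$ and $Y_1\in\{0,1\}$. Since $\|\boldsymbol r\|_2^2=n/m$ for every $k$,
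$$\mathbb E|\boldsymbol r^\top(\boldsymbol x+\boldsymbol e)|=\sqrt{n/m}\;\mathbb Ef(Y_k),\qquad f(t)=\mathbb E|\mu t+\sigma G|,\quad G\sim\mathcal N(0,1).$$
We have $f'(0)=0$. Also $f''(t)$ is a positive multiple of $e^{-\mu^2t^2/(2\sigma^2)}$, so $f'''\le0$ on $[0,\infty)$.

Let $P$ be the polynomial of degree at most two with $P(0)=f(0)$, $P(1)=f(1)$ and $P'(1)=f'(1)$. For each $t\ge0$, the Hermite remainder formula gives some $\xi\ge0$ with
$$f(t)-P(t)=\tfrac16f'''(\xi)\,t(t-1)^2\le0.$$
In particular, $P'(0)\ge f'(0)=0$. If $g_k\le g_1$, it follows that
$$\mathbb Ef(Y_k)\le\mathbb EP(Y_k)=\mathbb EP(Y_1)-P'(0)(g_1-g_k)\le\mathbb Ef(Y_1).\qquad\square$$

# B Finite computations for Theorem 1

## B.1 The cases $k=4,5$ with $n\ge2k$

For $k=4$, the values of $28F_8(s)$ at $s=0,\dots,8$ are
$$0,\ 14,\ 22,\ 27,\ 31,\ 35,\ 39,\ 42,\ 42.$$
Each is at most $15+4s$. By (12), $M_4\le(15+32\theta)/28$. This is less than $2\theta$ because $\theta>\tau>5/8$.

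For $k=5$, the values of $2016F_{10}(s)$ at $s=0,\dots,10$ are
$$0,\ 1008,\ 1568,\ 1932,\ 2232,\ 2515,\ 2778,\ 3003,\ 3192,\ 3402,\ 3780.$$
Each is at most $1275+250.5\,s$. By (12), $M_5\le(1275+2505\theta)/2016$. This is less than $\sqrt5\,\theta$ because
$$\frac{1275}{2016\sqrt5-2505}<\frac{1275}{2002.9}<0.6366<\tau<\theta.$$

## B.2 The two remaining values in (13)

For $(k,s)=(7,8)$, the hypergeometric probabilities at $h=1,\dots,7$ are
$$(8,\ 168,\ 840,\ 1400,\ 840,\ 168,\ 8)/3432.$$
Hence $F_{14}(8)=3629/2288$, and $F_{14}(8)/\sqrt7<0.600<0.602<\ell(4/7)$.

For $(k,s)=(9,11)$, the probabilities at $h=2,\dots,9$ are
$$(55,\ 1155,\ 6930,\ 16170,\ 16170,\ 6930,\ 1155,\ 55)/48620.$$
Hence $F_{18}(11)<1.8643$, and $F_{18}(11)/3<0.622<0.623<\ell(11/18)$.
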